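\documentclass[11pt,reqno]{amsart}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\X}{\mathcal X}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\D}{\mathcal D}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Ep}{\mathbb E}
\newcommand{\1}{\mathbf 1}
\newcommand{\kn}{\mathrm{kn}}
\newcommand{\un}{\mathrm{un}}
\newcommand{\se}{\mathsf e}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\av}[2]{\langle #1\rangle_{#2}}
\newcommand{\diam}{\operatorname{diam}_p}
\newcommand{\dist}{\operatorname{dist}_p}
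\newcommand{\Var}{\operatorname{Var}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\eps}{\varepsilon}

\title[Honest $L^p$ confidence sets under an unknown design]
{The Cost of an Unknown Design for Honest $L^p$ Confidence Sets in Binary Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Aronow and Lopatto proved that an unknown design density, bounded above and
below but otherwise arbitrary, does not affect the rates of honest adaptive
$L^2$ confidence sets in binary regression. We show that among the $L^p$ losses
with $1\le p<\infty$, this conclusion holds for all smoothness indices, at the
level of exponents, if and only if $p\le2$. For sets that are honest over a ball
of $B^s_{p,\infty}([0,1]^d)$, we find the exponent of the optimal diameter over
a ball of $B^t_{p,\infty}$, $t\ge s$. For a known design we do so in all cases.
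For an unknown design we do so outside the range $p>2$, $s<d/(2p)$, $1<t<d/4$,
which is empty when $d\le4$. For every $p>2$ the two exponents differ on an open
set of low smoothness pairs, and an example shows that an unknown design can
shorten the range over which adaptation is possible. The lower bound uses a
sparse-grid identity to couple the design to a multiscale regression function.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation and overview}

A confidence set for a function has to cover over a large class, and one would
like it to be small when the function lies in a smoother subclass. How small it
can be depends on the loss. In regression it may also depend on whether the law
of the covariates is known. This paper concerns the interaction of these two
features.

The data are $n$ independent copies of $(X,Y)\in[0,1]^d\times\{0,1\}$, where
\begin{equation}\label{eq:model}
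 X\sim g,\qquad \Pp(Y=1\mid X=x)=f(x).
\end{equation}
We require coverage whenever $f$ has smoothness $s$, and we measure the diameter
when $f$ has smoothness $t\ge s$. The best one could hope for is the estimation
rate $\eps_n(t)=n^{-t/(2t+d)}$. Under $L^2(dx)$ loss and a known design, the
optimal diameter is the larger of $\eps_n(t)$ and the testing rate
$n^{-2s/(4s+d)}$, so adaptation is possible exactly when $t\le2s$.

Mukherjee and Sen \cite{MS} obtained the same adaptation theory for an unknown
but sufficiently smooth $g$, and asked how much smoothness is needed. Aronow and
Lopatto \cite{AL} showed that none is: known bounds $0<c\le g\le C$ suffice.
Their proof rests on the positivity of multiplication by $g$ on each
approximation space. We ask whether their conclusion is a property of the model
or of the loss.

\subsection{The obstacle beyond $L^2$ and our contribution}

Consider two observations in the same very small cube $I$. The correlation of
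their centered responses measures the square of $\int_I(f-\tfrac12)g$. This can
fluctuate from cube to cube because $f$ has narrow spikes. It can also fluctuate
because $g$ oscillates where a smooth $f$ differs from $\tfrac12$. Subtracting a
pilot estimate reduces the second effect to the size of the estimation error. In
$L^2$ that is enough. When $p>2$, however, sparse spikes of this $L^2$ size have
a much larger $L^p$ norm, and the two effects have to be told apart.

We show that they cannot always be told apart, and we compute the cost.
Theorem~\ref{thm:main} gives the optimal $L^p$ diameter as $n^{-\kappa+o(1)}$,
with one explicit exponent for a known design and another for an unknown design.
The lower bounds hold for all parameters. The upper bound for an unknown design
excludes the range $p>2$, $s<d/(2p)$, $1<t<d/4$.

The two exponents agree when $p\le2$, when $t\ge d/4$, and when $s\ge d/(2p)$.
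For every $p>2$ and every $d$ they differ on an open set of pairs $(s,t)$,
however close $c<1<C$ are to $1$. For instance, if $p=4$, $d=8$, $s=2/5$ and
$t=1$, the optimal diameter is
\[
 n^{-1/14+o(1)}\ \text{ for a known design},\qquad
 n^{-1/15+o(1)}\ \text{ for an unknown design}.
\]
Whenever adaptation fails, the same exponents give the separation needed to
restore it. The adaptation range itself can also shrink. If $p=14/5$ and $s=d/9$,
a known design permits adaptation, up to logarithms, over all
$t\in[s,10d/53]$. With an unknown design, adaptation fails at each $t$ in this
interval that exceeds $2d/11$.

\subsection{The key idea: imitating a spike on a sparse grid}

Below the sampling scale $n^{-1/d}$, all information comes from rare clusters of
nearby design points. A sparse random spike is seen only when an even number $r$
of points fall in its support. We imitate this signal with a smooth $f$, by
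correlating the $r$th moment of a fine oscillation of $g$ with the local value of
$f$. The difficulty is that a smooth function also moves the responses at
neighboring points, and these expose the imitation.

Write the local value of $f$ as a sum $a_0+a_1+\cdots$ of contributions from
nested scales, and let $\partial_l$ denote differentiation in $a_l$. Perturbing a
fine scale uses more of the smoothness budget, but fewer neighbors can see it. We
perturb the moments of the prior by the operator
\begin{equation}\label{eq:intro-smolyak}
 \sum_{l_1+\dots+l_r\le N}\ \prod_{i=1}^r(\partial_{l_i}-\partial_{l_i-1}),
 \qquad \partial_{-1}=0.
\end{equation}
This is Smolyak's sparse-grid formula. Each of its monomials has total depth at
most $N$, which controls the cost in smoothness. By telescoping, it reproduces the
signal of the spike exactly unless the neighbors have total depth greater than
$N-r$, and such clusters are rare. For $t\le1$, the resulting tradeoff is matched
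by statistics that compare each response with that of a close neighbor.

\subsection{Related literature}

The $L^2$ theory of honest confidence sets was developed in
\cite{Li,JL,Baraud,CL,RV,BN}, and the case of confidence bands in \cite{Low,HN}.
For $L^p$ loss with $p\ge2$, the closest work is that of Carpentier \cite{Carp}.
In Gaussian regression, with no unknown design and under a lower bound on the
smoothness, she found the adaptation range $t\le sp/(p-1)$. It reflects Ingster's
$L^p$ testing rate \cite{Ing93}. We recover this range for $t\ge d/2$ in
Proposition~\ref{prop:explicit}. The effects studied here occur at lower
smoothness. For unknown designs, the predecessors are \cite{MS,AL}, both for
$L^2$ loss. Our upper bound uses the coercivity of \cite{AL} on one cube at a
time.

The special role of even moments, and the use of moment-matching priors, come
from the work of Lepski, Nemirovski and Spokoiny \cite{LNS} on estimating $L^p$
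norms. See \cite{Ing01,KMWB} for the related problem of tolerant testing. Our
known-design lower bound is an application of that method. Blockwise comparison
of two mixtures is a standard tool for functionals \cite{RTLV}.

Close pairs of design points have long been used to estimate a variance under a
rough design \cite{RLTV,SGWH}. Recent work on that problem
\cite{ALvar,DMRW} treats smoothness above one, and we borrow the device of
combining a local polynomial fit with differences at a finer scale. Formula
\eqref{eq:intro-smolyak} and its expansion are from numerical analysis
\cite{Smolyak,WW}, and similar hyperbolic truncations appear in the estimators of
\cite{RLTV}. Our priors are hierarchically exchangeable in the sense of
\cite{AP}. The new step is to use the sparse-grid formula to prescribe the moments
of such a prior.

\subsection{Model, function spaces, and main result}

Let $\X=[0,1]^d$. Fix $1\le p<\infty$, an integer $R\ge1$, a radius $M>0$, and
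constants $0<c<1<C<\infty$, all known. Let $\G(c,C)$ be the set of probability
densities on $\X$ with $c\le g\le C$. We compare the design classes
\[
 \G_\kn=\{g_0\},\qquad \G_\un=\G(c,C),
\]
where $g_0\in\G(c,C)$ is arbitrary but known. The symbol $\star$ stands for
either $\kn$ or $\un$. For $0<u<R$, define
\[
 |h|_u=\sup_{0<|v|\le1}|v|^{-u}\norm{\Delta_v^Rh}_p,\qquad
 \F_u=\{f:0\le f\le1,\ |f|_u\le M\}.
\]
Here $\Delta_v^R$ is the $R$th difference with step $v$, and its $L^p(dx)$ norm
is taken over the points where it is defined. Thus $|\cdot|_u$ is the
$B^u_{p,\infty}$ seminorm, and $\F_t\subseteq\F_s$ for $s\le t$. When $p=2$ these
are the classes of \cite{AL}, up to equivalence of norms. Random sets $C_n$ are
\emph{honest} over $\Theta_n$ at level $1-\alpha$ if
$\liminf_n\inf_{(f,g)\in\Theta_n}\Pp_{f,g}(f\in C_n)\ge1-\alpha$.

To define the exponents, put
\[
 \sigma=\frac sd,\quad \tau=\frac td,\quad z_0=\frac1{1+2\tau},\quad
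 K=\lceil p/2\rceil,\quad \lambda=\frac p2-K+1\in(0,1].
\]
A number $z\ge z_0$ will label the partition of $\X$ into $n^z$ cubes. Set
\begin{equation}\label{eq:nu}
 \nu_k(z)=k(1-z)+\frac z2,\qquad
 \xi_k(z)=\frac{2\tau\{k+\nu_k(z)\}}{1+2\tau}.
\end{equation}
For integers $0\le k<K$, let
\begin{equation}\label{eq:mu}
 \mu_k^\kn(z)=\min\{\nu_k(z),2k\tau z\},\qquad
 \mu_k^\un(z)=\min\{\nu_k(z),2k\tau z,\xi_k(z)\},
\end{equation}
and for both designs let
\begin{equation}\label{eq:muK}
 \mu_K^\star(z)=\min\bigl\{\nu_K(z),\ p\tau\min(z,1)+(1-\lambda)(1-z)_+\bigr\}.
\end{equation}
Roughly, $n^{-\mu_k^\star(z)}$ is the bound that the data can certify on the
$2k$th moment of the detail of $f$ at scale $z$. In \eqref{eq:mu}, the term
$\nu_k$ comes from sampling noise, $2k\tau z$ from the details of $t$-smooth
functions, and $\xi_k$ from the unknown design. Finally, define
\begin{equation}\label{eq:kappa}
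\begin{gathered}
 H_\star=(1-\lambda)\mu_{K-1}^\star+\lambda\mu_K^\star,\qquad
 \Gamma_\star=\max\{\mu_0^\star,\dots,\mu_{K-1}^\star,H_\star\},\\
 \kappa_\star=\min_{z\ge z_0}\max\{\sigma z,\ \Gamma_\star(z)/p\}.
\end{gathered}
\end{equation}
The function being minimized is piecewise linear. Closed forms in several cases
are given in Proposition~\ref{prop:explicit}. One always has
$\kappa_\star\le\tau z_0=t/(2t+d)$.

The upper bound for an unknown design requires
\begin{equation}\label{eq:condition}
 p\le2,\quad\text{or}\quad t\le1,\quad\text{or}\quad t\ge d/4,
 \quad\text{or}\quad s\ge d/(2p).
\end{equation}
This is automatic when $d\le4$.

\begin{theorem}\label{thm:main}
Fix $0<s<R$, $0<\alpha<1/2$ and $\star\in\{\kn,\un\}$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item There are random $L^p$ balls $C_n$ and a constant $A$, neither depending on
$t$, such that
\[
 \inf_{f\in\F_s,\ g\in\G_\star}\Pp_{f,g}(f\in C_n)\longrightarrow1
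\]
and, for every $t\in[s,R)$, subject to \eqref{eq:condition} if $\star=\un$,
\[
 \sup_{f\in\F_t,\ g\in\G_\star}
 \Pp_{f,g}\bigl\{\diam(C_n)>n^{-\kappa_\star}(\log n)^A\bigr\}\longrightarrow0.
\]
\item Let $t\in[s,R)$, $\epsilon>0$ and $\rho_n=n^{-\kappa_\star-\epsilon}$.
Suppose that $C_n$ is honest at level $1-\alpha$ over $\F_s\times\G_\star$, or
merely over
\begin{equation}\label{eq:separated}
 \bigl(\F_t\cup\{f\in\F_s:\dist(f,\F_t)>\rho_n\}\bigr)\times\G_\star.
\end{equation}
Then
\[
 \liminf_{n\to\infty}\ \sup_{f\in\F_t,\ g\in\G_\star}
 \Pp_{f,g}\{\diam(C_n)>\rho_n\}\ge1-2\alpha.
\]
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:separation}
Suppose $\kappa_\star<t/(2t+d)$. By (ii), deleting a neighborhood of $\F_t$ of
radius $n^{-\kappa_\star-\epsilon}$ does not permit adaptation. Whenever (i)
applies, the radius $\rho_n=n^{-\kappa_\star}(\log n)^A$ does. If the ball $C_n$
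of (i) meets $\F_t$ and has diameter at most $\rho_n$, replace it by the ball
constructed with $t$ in place of $s$. When $C_n$ covers, this replacement cannot
occur for $\dist(f,\F_t)>\rho_n$. On $\F_t$ it occurs with probability tending to
one. The resulting set is therefore honest over \eqref{eq:separated}, and its
diameter on $\F_t$ is $\eps_n(t)$ up to logarithms.
\end{remark}

\begin{remark}
We do not determine the unknown-design exponent when \eqref{eq:condition} fails.
Part (ii) remains valid there, but the neighbor differences in our upper bound
exploit only one derivative. We also do not determine subpolynomial factors. For
$p=2$ the results of \cite{AL} are sharper in this respect.
\end{remark}

The comparison of the two designs is proved in Section~\ref{sec:exponents}.

\begin{corollary}\label{cor:dichotomy}
The following hold in every dimension.
\begin{enumerate}[label=\textup{(\roman*)}]
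\item If $p\le2$, or $t\ge d/4$, or $s\ge d/(2p)$, then $\kappa_\un=\kappa_\kn$.
\item For every $p>2$, one has $\kappa_\un<\kappa_\kn$ on a nonempty open set of
pairs $0<s<t<1$.
\item Let $p=14/5$, $s=d/9$ and $R>10d/53$. Then $\kappa_\kn=t/(2t+d)$ for all
$t\in[s,10d/53]$, whereas $\kappa_\un<t/(2t+d)$ for all $t\in(2d/11,10d/53]$.
\end{enumerate}
\end{corollary}

\subsection{Proof ideas and organization}

We decompose $f$ using piecewise polynomial projections in $L^2(g)$. At each
level we estimate even moments of the detail and interpolate between them. At
levels with fewer than $n$ cubes, the unknown Gram matrices are removed by
Cramer's rule at no cost in rate. At finer levels this would require too many
points in one cube. There we subtract a local mean on an intermediate cube, whose
size balances bias against the scarcity of neighbors. The balance produces
$\xi_k$.

For the lower bound, a supporting line of $k\mapsto\mu_k^\star(z)$ determines the
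frequency and height of a family of spikes. Each moment of this family is either
too small to detect or is imitated by $t$-smooth functions.

Section~\ref{sec:main} deduces Theorem~\ref{thm:main} from two propositions,
which are proved in Sections~\ref{sec:upper} and~\ref{sec:lower}.
Section~\ref{sec:exponents} evaluates the exponents.
Appendix~\ref{app:poly} contains the approximation facts that we use.

\subsection{Conventions}

Constants implicit in $\lesssim$ and $\asymp$ do not depend on $n$, $f$, $g$ or
the resolution level. We write $\ell=\log n$, and $a\lessapprox b$ means
$a\le\ell^{O(1)}b$. The sample size is always taken sufficiently large.
Procedures may use auxiliary randomness. Confidence sets are closed subsets of
$L^p$ for which the event of meeting any given open set is measurable.

\section{Construction and proof of the main theorem}\label{sec:main}

\subsection{Weighted details}

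Let $\D_j$ be the partition of $\X$ into $D_j=2^{jd}$ dyadic cubes. Let $V_j$
consist of the functions that are, on each cube of $\D_j$, polynomials of degree
less than $R$ in each coordinate. For a function $\phi$ on $\X$ and a cube $Q$,
let $\phi_Q$ be its copy on $Q$ under translation and dilation of the argument,
extended by zero. Write $\av hQ=|Q|^{-1}\int_Qh$. Let $\Phi$ be the vector formed
by an orthonormal basis of $V_0$. The $L^2(g)$ projection onto $V_j$ is
\begin{equation}\label{eq:projection}
 P_j^gh=\Phi_Q^\top G_Q^{-1}\av{\Phi_Qhg}Q\quad\text{on }Q\in\D_j,
 \qquad G_Q=\av{\Phi_Q\Phi_Q^\top g}Q.
\end{equation}
The eigenvalues of $G_Q$ lie in $[c,C]$. Put $f_j=P_j^gf-P_{j-1}^gf$ for $j\ge1$.
By Proposition~\ref{prop:poly}, $\norm{f_j}_\infty\lesssim1$, and there is a known
constant $C_0$ such that
\begin{equation}\label{eq:approx}
 \norm{f-P_j^gf}_p+\norm{f_j}_p\le C_02^{-ju},\qquad f\in\F_u.
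\end{equation}
Let $j_1$ be the last level with $D_{j_1}\le n$, and $J$ the first with
$D_J\ge n^2$.

\subsection{The two ingredients: statements}

We first record some properties of the exponents. From \eqref{eq:nu},
\begin{equation}\label{eq:xi-average}
 \xi_k=z_0\cdot2k\tau+(1-z_0)\nu_k
 =z_0\cdot2k\tau z+(1-z_0)\{\nu_k+k(1-z)\}.
\end{equation}
By the second expression, $\xi_k$ can be dropped from \eqref{eq:mu} when $z\le1$.
Writing $y=(1+2\tau)(z-z_0)$, we obtain
\begin{equation}\label{eq:dense-mu}
 \mu_k^\star(z)=k(1-z)+\min\{z/2,\ ky,\ py/2\},
 \qquad z_0\le z\le1,\quad 0\le k\le K.
\end{equation}
This is nondecreasing in $k$. Hence $\Gamma_\star=H_\star$ on $[z_0,1]$, and
$\Gamma_\star(z_0)=p\tau z_0$. For $z\ge1$, the numbers $\nu_k(z)$ are
nonincreasing in $k$, so $\Gamma_\star(z)\le\nu_1(z)_+\le1/2$. Evaluating
\eqref{eq:kappa} at $z=z_0$ and at $z=2$ gives
\begin{equation}\label{eq:kappa-trivial}
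 \kappa_\star\le\min\{\tau z_0,2\sigma\}.
\end{equation}

\begin{proposition}\label{prop:levels}
There are a constant $A_1$ and statistics $\widehat f_j$ $(0\le j\le j_1)$ and
$U_j\ge0$ $(1\le j\le J)$, not depending on $t$, with the following property.
Uniformly over $0\le f\le1$ and $g\in\G_\star$, with probability tending to one:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\norm{\widehat f_j-P_j^gf}_\infty\le\ell^{A_1}(D_j/n)^{1/2}$ and
$\norm{f_j}_p\le U_j$ at all the respective levels.
\item If $f\in\F_t$ and $D_j=n^z$ with $z\ge z_0$, then
\[
 U_j\le\ell^{A_1}\bigl(n^{-\Gamma_\star(z)/p}+n^{-\tau z_0}\bigr),
\]
provided that $\star=\kn$, or $z\le1$, or $p\le2$, or $t\le1$, or $t\ge d/4$.
\end{enumerate}
\end{proposition}

\begin{proposition}\label{prop:priors}
Suppose that $\kappa_\star<\tau z_0$, and let $\epsilon>0$. There are priors
$\mathsf P_0,\mathsf P_1$, depending on $n$, on pairs with $0\le f\le1$ and
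$g\in\G_\star$, such that
\[
 \mathsf P_0(f\in\F_t)\to1,\qquad
 \mathsf P_1\bigl\{f\in\F_s,\ \dist(f,\F_t)>n^{-\kappa_\star-\epsilon}\bigr\}\to1,
\]
and the total variation distance between the two mixture laws of the sample tends
to zero.
\end{proposition}

\subsection{Assembly}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $0\le i\le j_1$, put
\[
 \widehat R_i=\ell^{A_1}(D_i/n)^{1/2}
 +\sum_{i<j\le J}\min\{U_j,C_02^{-js}\}+C_02^{-Js}.
\]
Let $C_n$ be the ball with center $\widehat f_i$ and radius $\widehat R_i$, where
$i$ is the first minimizer of $\widehat R_i$. We work on the event of
Proposition~\ref{prop:levels}. If $f\in\F_s$, then (a) and \eqref{eq:approx} give
$\norm{f-\widehat f_i}_p\le\widehat R_i$ for every $i$. This proves coverage.

Now let $f\in\F_t$, and consider the index $i$ with $D_i\le n^{z_0}<D_{i+1}$. The
first term of $\widehat R_i$ is $\lessapprox n^{-\tau z_0}$, and the last is
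$\lesssim n^{-2\sigma}$. The summand with $D_j=n^z$ is
\[
 \lessapprox n^{-\max\{\sigma z,\Gamma_\star(z)/p\}}+n^{-\tau z_0}.
\]
This follows from (b), except possibly when $z>1$ and $s\ge d/(2p)$. In that case
$\sigma z\ge1/(2p)\ge\Gamma_\star(z)/p$, so it follows from
$2^{-js}=n^{-\sigma z}$. There are $O(\ell)$ summands. By \eqref{eq:kappa} and
\eqref{eq:kappa-trivial}, $\widehat R_i\lessapprox n^{-\kappa_\star}$, which
proves (i).

For (ii), suppose first that $\kappa_\star<\tau z_0$, and take the priors of
Proposition~\ref{prop:priors}. Consider the event that $C_n$ contains a function
at distance greater than $\rho_n$ from $\F_t$. By honesty, it has probability at
least $1-\alpha-o(1)$ under the mixture $\mathsf P_1$, and hence also under
$\mathsf P_0$. Under $\mathsf P_0$, the event $f\in C_n\cap\F_t$ also has
probability at least $1-\alpha-o(1)$. On the intersection,
$\diam(C_n)>\rho_n$.

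If $\kappa_\star=\tau z_0$, we use the usual estimation lower bound
\cite[Chapter~2]{Tsy}. Fix $g\in\G_\star$ and a nonzero
$\psi\in C_c^\infty((0,1)^d)$. Take $D_j\asymp n^{z_0}$ and
$b=n^{-\tau z_0-\epsilon/2}$. The functions
$\frac12+b\sum_{I\in\D_j}\pm\psi_I$ lie in $\F_t$ by
Proposition~\ref{prop:poly}(iv). By the Varshamov--Gilbert bound, there is a
subfamily with logarithmic cardinality $\gtrsim D_j$ and mutual $L^p$ distances
$\gtrsim b\gg\rho_n$. The Kullback--Leibler divergences between the sample laws
are $O(nb^2)=o(D_j)$. By Fano's inequality, the average probability of identifying
the true member tends to zero. A set that covers and has diameter at most $\rho_n$
identifies it. This gives (ii), even with $1-\alpha$ in place of $1-2\alpha$.
\end{proof}

\section{Proof of the levelwise bounds}\label{sec:upper}

This section proves Proposition~\ref{prop:levels}.

\subsection{Local averages}

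Put $q_*=2R^d+2$. Retain a Poisson number of observations with mean $n/2$, and
distribute them at random among batches $0,1,\dots,2K$, each made of $q_*$
subsamples. The probability of needing more than $n$ observations is $o(1)$. We
may therefore treat the subsamples as independent Poisson processes whose
intensity is $n'$ times the law of $(X,Y)$, where $n'\asymp n$.

A \emph{local average} on a cube $Q$ is a number
\[
 W=|Q|^{-1}\Ep\{\phi(X,Y)\1_Q(X)\},
\]
where $\phi$ is known and $\norm\phi_\infty\lesssim1$. The entries of $G_Q$ and
of $\mathbf b_Q=\av{\Phi_Qfg}Q$ are examples. Each subsample gives the unbiased
estimator $\widehat W=(n'|Q|)^{-1}\sum\phi(X_i,Y_i)\1_Q(X_i)$, whose variance is
$O(1/(n|Q|))$. Estimators on disjoint cubes are independent. Thus, for local
averages on cubes $Q,Q'$ of the same level,
\begin{equation}\label{eq:two-averages}
 |\Ep\widehat W\widehat W'|\lesssim1+\frac{\1\{Q=Q'\}}{n|Q|}.
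\end{equation}
If $n|Q|\ge1$, Bernstein's inequality gives
$|\widehat W-W|\lesssim\ell(n|Q|)^{-1/2}$ with probability at least $1-n^{-3}$.

We shall use vectors $\theta$ whose coordinates are sums of boundedly many
products of at most $q_*$ local averages. Estimating the $i$th factor of each
product from the $i$th subsample of a batch gives an unbiased estimator of
$\theta$. The batches provide independent copies
$\widehat\theta^{(0)},\dots,\widehat\theta^{(2K)}$. Suppose that all the cubes
involved have level at most $j\le j_1$, and put $v_j=(D_j/n)^{1/2}\le1$.
Expanding the products gives
\begin{equation}\label{eq:decoupled}
 \Ep|\widehat\theta^{(0)}-\theta|^2\lesssim v_j^2,\qquad
 \Pp\bigl(|\widehat\theta^{(0)}-\theta|>\Lambda v_j\bigr)\lesssim n^{-3},
 \qquad \Lambda=\ell^{q_*+1}.
\end{equation}
For a family $(\theta_I)_{I\in\D_j}$ at any level, a set
$\mathcal S\subseteq\D_j$ determined by batch $0$, and $1\le k\le K$, define
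\begin{equation}\label{eq:Tk}
 T_k=\frac1{D_j}\sum_{I\in\mathcal S}\prod_{i=1}^k
 \bigl(\widehat\theta_I^{(2i-1)}\cdot\widehat\theta_I^{(2i)}\bigr),\qquad
 M_k=\frac1{D_j}\sum_{I\in\mathcal S}|\theta_I|^{2k}.
\end{equation}
Given batch $0$, $T_k$ is unbiased for $M_k$. We shall use $O(\ell^2)$ statistics
of this form. Chebyshev's inequality will be applied to each with failure
probability $O(\Lambda^{-2})$, so all the resulting bounds hold simultaneously with
probability $1-o(1)$. Throughout, $D_j=n^z$, and therefore
$D_j^{-1/2}(D_j/n)^k=n^{-\nu_k(z)}$.

\subsection{Levels with at most $n$ cubes}

Let $j\le j_1$. On $Q\in\D_j$ we have
$P_j^gf=\Phi_Q^\top\adj(G_Q)\mathbf b_Q/\det G_Q$. Define $\widehat f_j$ by
estimating the numerator and the denominator from batch $0$, and raising the
estimated denominator to $c^{R^d}$ if it is smaller. There are $O(n)$ cubes of
level at most $j_1$. Hence \eqref{eq:decoupled} gives the first assertion of (a).

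For $j\ge1$ and $I\in\D_j$ with parent $Q$, we have
\begin{equation}\label{eq:detail-coefficient}
 \av{\Phi_If_j}I=G_I^{-1}\mathbf b_I-\av{\Phi_I\Phi_Q^\top}IG_Q^{-1}\mathbf b_Q.
\end{equation}
So $\theta_I=(\det G_I)(\det G_Q)\av{\Phi_If_j}I$ has the form considered above.
By Proposition~\ref{prop:poly}(ii),
$\norm{f_j}_p^p\asymp D_j^{-1}\sum_I|\theta_I|^p$. We work on the event that
$|\widehat\theta_I^{(0)}-\theta_I|\le\Lambda v_j$ for all $I$ and $j$, and set
\[
 \mathcal S=\{I\in\D_j:|\widehat\theta_I^{(0)}|\le2\Lambda v_j\}.
\]
Then $|\theta_I|\le3\Lambda v_j$ on $\mathcal S$, and
$|\theta_I|\asymp|\widehat\theta_I^{(0)}|$ off $\mathcal S$. Summands of $T_k$
with different parents are conditionally independent, so the conditional variance
of $T_k$ is $O(D_j^{-1}(\Lambda v_j)^{4k})$. We may thus assume that
$|T_k-M_k|\le\Lambda^{2k+1}n^{-\nu_k}$. Put $\overline M_0=1$,
$\overline M_k=(T_k+\Lambda^{2k+1}n^{-\nu_k})_+$, and
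\[
 U_j^p=C_1\Bigl(\frac1{D_j}\sum_{I\notin\mathcal S}|\widehat\theta_I^{(0)}|^p
 +\overline M_{K-1}^{\,1-\lambda}\,\overline M_K^{\,\lambda}\Bigr).
\]
Since $p=(1-\lambda)(2K-2)+\lambda\cdot2K$, H\"older's inequality gives
$\norm{f_j}_p\le U_j$ when the constant $C_1$ is large enough.

If $f\in\F_t$, then $D_j^{-1}\sum_I|\theta_I|^p\lesssim n^{-p\tau z}$ by
\eqref{eq:approx}. This bounds the first term of $U_j^p$, and it implies
\[
 M_k\lesssim n^{-2k\tau z}\quad(k<K),\qquad
 M_K\lesssim n^{-p\tau z}(\Lambda v_j)^{2K-p}
 \lessapprox n^{-p\tau z-(1-\lambda)(1-z)}.
\]
Hence $U_j^p\lessapprox n^{-p\tau z}+n^{-H_\star(z)}$ for $z\in[z_0,1]$. Since
$H_\star=\Gamma_\star$ there, (b) follows.

\subsection{Levels with more than $n$ cubes}

Let $j_1<j\le J$. We construct statistics $\overline M_k$, $1\le k\le K$, such
that
\begin{equation}\label{eq:sparse-goal}
 \norm{f_j}_{2k}^{2k}\lesssim\overline M_k\ \text{ for every $f$},\qquad
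 \overline M_k\lessapprox n^{-\mu_k^\star(z)}\ \text{ under the hypotheses of (b)}.
\end{equation}
Given these, put $\overline M_0=1$ and
\[
 U_j^p=C_1\min\bigl\{\overline M_0,\dots,\overline M_{K-1},\
 \overline M_{K-1}^{\,1-\lambda}\,\overline M_K^{\,\lambda}\bigr\}.
\]
Then (a) follows from $\norm{f_j}_\infty\lesssim1$ and H\"older's inequality, and
(b) follows from \eqref{eq:kappa}. From now on $\mathcal S=\D_j$.

\smallskip
\emph{Known design.} Take $\theta_I=\av{\Phi_If_j}I$. The Gram matrices in
\eqref{eq:detail-coefficient} are known, so each coordinate of $\theta_I$ is a
single local average on the parent of $I$. Its estimator has second moment
$O(D_j/n)$, and consequently $\Var T_k\lesssim n^{-2\nu_k}$. Also
$M_k\asymp\norm{f_j}_{2k}^{2k}$, which is $O(n^{-\tau z\min(2k,p)})$ for
$f\in\F_t$. Thus $\overline M_k=(T_k+\Lambda n^{-\nu_k})_+$ satisfies
\eqref{eq:sparse-goal}.

\smallskip
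\emph{Unknown design.} Fix an intermediate level $j_1\le i<j$. For $I\in\D_j$,
let $Q'\in\D_i$ and $Q\in\D_{j_1}$ be the cubes containing it. Define
\[
 r=f-P_{j_1}^gf,\qquad
 r_i=r-\frac{\av{rg}{Q'}}{\av g{Q'}}\quad\text{on }Q',
\]
and
\begin{align*}
 \theta_I&=(\det G_Q)\,\av g{Q'}\,\av{\Phi_Ir_ig}I\\
 &=(\det G_Q)\bigl\{\av g{Q'}\av{\Phi_Irg}I-\av{rg}{Q'}\av{\Phi_Ig}I\bigr\}.
\end{align*}
Because $f-r_i\in V_{j-1}$, we have $f_j=(\mathrm{Id}-P_{j-1}^g)P_j^gr_i$.
Proposition~\ref{prop:poly}(iii) therefore gives
\begin{equation}\label{eq:sandwich}
 \norm{f_j}_{2k}^{2k}\lesssim\norm{P_j^gr_i}_{2k}^{2k}\lesssim M_k
 \lesssim\norm{r_i}_{2k}^{2k}.
\end{equation}

On $Q$ we have
$(\det G_Q)r=(\det G_Q)f-\Phi_Q^\top\adj(G_Q)\mathbf b_Q$. So each coordinate of
$\theta_I$ is a sum of products of one local average on $I$, one on $Q'$, and
$R^d$ on $Q$. Order the factors in the same way for all $I$. Then $T_k$ is a sum
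of boundedly many statistics $D_j^{-1}\sum_IZ_I$. Each $Z_I$ is a product of
estimators from distinct subsamples, of which $2k$ are on $I$, $2k$ are on $Q'$,
and the rest are on $Q$. By \eqref{eq:two-averages}, the covariance of $Z_I$ and
$Z_{\tilde I}$ is bounded by a constant times
\[
 \begin{cases}
 (D_j/n)^{2k}(D_i/n)^{2k},&I=\tilde I,\\
 (D_i/n)^{2k},&I\ne\tilde I\text{ in the same cube of }\D_i,\\
 1,&I,\tilde I\text{ in different cubes of $\D_i$ and the same cube of }\D_{j_1}.
 \end{cases}
\]
In all other cases it is zero. Since $D_j\ge D_i\ge D_{j_1}\asymp n$,
\[
 \Var T_k\lesssim\frac{(D_j/n)^{2k}(D_i/n)^{2k}}{D_j}
 +\frac{(D_i/n)^{2k}}{D_i}+\frac1n
 \lesssim n^{-2\nu_k}(D_i/n)^{2k}.
\]
Let $\overline M_k$ be the minimum over $i$ of
$\{T_k+\Lambda n^{-\nu_k}(D_i/n)^k\}_+$. By Chebyshev's inequality and
\eqref{eq:sandwich}, the first part of \eqref{eq:sparse-goal} holds, and
\begin{equation}\label{eq:tradeoff}
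 \overline M_k\lessapprox\min_{j_1\le i<j}
 \bigl\{\norm{r_i}_{2k}^{2k}+n^{-\nu_k}(D_i/n)^k\bigr\}.
\end{equation}

Let $f\in\F_t$. The map $r\mapsto r_i$ is linear, is bounded on $L^p$ and on
$L^\infty$, and annihilates functions that are constant on the cubes of $\D_i$.
Taking $i=j_1$ in \eqref{eq:tradeoff} gives
\[
 \overline M_k\lessapprox n^{-\tau\min(2k,p)}+n^{-\nu_k}.
\]
This proves \eqref{eq:sparse-goal} for $k=K$, which is the only case if $p\le2$.
It also proves it for $k<K$ when $t\ge d/4$, since then
$2k\tau\ge1/2\ge\nu_k$.

It remains to treat $k<K$ and $t\le1$. Write
$r=\sum_{j_1<l\le i}f_l+(f-P_i^gf)$. By Proposition~\ref{prop:poly}(ii), $f_l$ is
within $O(2^{l-i}\norm{f_l}_p)$ in $L^p$ of a function that is constant on the
cubes of $\D_i$. Hence
\[
 \norm{r_i}_{2k}\le\norm{r_i}_p\lesssim\sum_{j_1<l\le i}2^{l-i}2^{-lt}+2^{-it}
 \lesssim\ell\,2^{-it}.
\]
For each $w\in[0,z-1]$ there is an admissible $i$ with $D_i\asymp n^{1+w}$. So
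\eqref{eq:tradeoff} gives the exponent
\[
 \max_{0\le w\le z-1}\min\{2k\tau(1+w),\ \nu_k-kw\}
 =\min\{\nu_k,2k\tau z,\xi_k\}=\mu_k^\un(z).
\]
Here $\xi_k$ is the height at which the two lines cross. This proves
\eqref{eq:sparse-goal} and Proposition~\ref{prop:levels}.\qed

\section{Sharpness: construction of the priors}\label{sec:lower}

This section proves Proposition~\ref{prop:priors}.

\subsection{Two lemmas on mixtures}

Let $P_*$ be the law of $(X,Y)$ when $f\equiv1/2$ and the design is some
$g_*\in\G(c,C)$. Write $1+u$ for the density with respect to $P_*$ of the law
given by $(f,g)$. Partition $\X$ into cubes $B$, called blocks, and let $u_B$ be
the restriction of $u$ to $B\times\{0,1\}$.

\begin{lemma}\label{lem:poisson}
Suppose that under each of two priors $\mathsf P_0,\mathsf P_1$ the functions
$u_B$ are independent and uniformly bounded, and that
$\mathsf P_0(u_B=0)\ge1/2$ for each $B$. Write $\mathsf E_0,\mathsf E_1$ for the
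prior expectations. If
\begin{equation}\label{eq:chaos}
 \sum_B\sum_{m\ge1}\frac{(2n)^m}{m!}
 \bigl\lVert\mathsf E_1u_B^{\otimes m}-\mathsf E_0u_B^{\otimes m}
 \bigr\rVert_{L^2(P_*^{\otimes m})}^2\longrightarrow0,
\end{equation}
then the total variation distance between the mixture laws of $n$ observations
tends to zero.
\end{lemma}

\begin{proof}
It suffices to treat a Poisson number of observations with mean $2n$, since this
number is at least $n$ with probability $1-o(1)$. The blocks are then independent
under both mixtures. On one block, let $L_u$ be the likelihood ratio relative to
the Poisson process of intensity $2nP_*$. The exponential formula gives
\[
 \Ep_*L_uL_{u'}=\exp(2n\langle u_B,u'_B\rangle)
 =\sum_{m\ge0}\frac{(2n)^m}{m!}\langle u_B^{\otimes m},(u'_B)^{\otimes m}\rangle.
\]
So the inner sum in \eqref{eq:chaos} equals
$\Ep_*(\mathsf E_1L_u-\mathsf E_0L_u)^2$. Since $\mathsf E_0L_u\ge1/2$, the
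$\chi^2$ divergence on the block is at most twice this sum. The quantity
$1+\chi^2$ is multiplicative over blocks, and the claim follows.
\end{proof}

The next lemma lets us prescribe the moments of a multiscale prior. Consider a
rooted tree whose leaves all have depth $L$, and attach two real variables to each
vertex. The \emph{type} of a monomial is the isomorphism class of the subtree
spanned by the root and the vertices occurring in the monomial, with each vertex
labeled by its two exponents. There are finitely many types of each degree.

\begin{lemma}\label{lem:tree}
For all $L\ge0$ and $m_*\ge1$ there is $\epsilon_*>0$ with the following property.
Let numbers $w_{\mathsf t}\in[-\epsilon_*,\epsilon_*]$ be given for the types of
degrees $1,\dots,m_*$. On any finite tree of depth $L$ there are two laws
$\Pi^0,\Pi^1$, with all variables in $[-1,1]$, such that
\[
 \Ep_{\Pi^0}\mathfrak m-\Ep_{\Pi^1}\mathfrak m=w_{\mathsf t}
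\]
for every monomial $\mathfrak m$ of each such type $\mathsf t$.
\end{lemma}

\begin{proof}
We work on the tree of depth $L$ in which every internal vertex has countably many
children, and restrict to the finite tree at the end. Consider the laws, with all
variables in $[-1,1]$, whose moments of degree at most $m_*$ depend only on the
type. Their moment vectors, indexed by the types of degrees $1,\dots,m_*$, form a
convex set $\mathcal M_L$. It suffices to show that $\mathcal M_L$ has an interior
point, or equivalently that it lies in no affine hyperplane.

For $L=0$ this is the linear independence of monomials on $[-1,1]^2$. For
$L\ge1$, fix the root variables at $v\in[-1,1]^2$, and let the subtrees below the
root be independent with a common moment vector $v'\in\mathcal M_{L-1}$. A type is
specified by its exponents at the root and a multiset of nonconstant types for
trees of depth $L-1$. Its moment is the corresponding monomial in $(v,v')$.
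Distinct types give distinct nonconstant monomials. By induction, $(v,v')$ ranges
over a set with nonempty interior, so these monomials satisfy no affine relation.
\end{proof}

\subsection{Choice of the spikes}

For all integers $k\ge0$, define $\bar\mu_k$ by the formula \eqref{eq:dense-mu}
if $z\le1$, and by the formula \eqref{eq:mu} for $\mu_k^\star$ if $z>1$. As a
minimum of affine functions, $\bar\mu_k$ is concave in $k$. Also $\bar\mu_0=0$ and
$\bar\mu_k\le\nu_k$.

\begin{lemma}\label{lem:line}
There are $z\ge z_0$, $\gamma\in[0,z/2]$ and $\beta\ge(1-z)_+/2$ such that
\[
 \sigma z\le\kappa_\star,\qquad \gamma+p\beta=p\kappa_\star,\qquad
 \gamma+2k\beta\ge\bar\mu_k\quad(k\ge0).
\]
Moreover, if $z>1$, then $\bar\mu_k=\nu_k(z)$ for all $k\ge K$.
\end{lemma}

\begin{proof}
Let $z$ be the smallest minimizer in \eqref{eq:kappa}. We claim that
$\nu_K(z)\le p\tau$ if $z>1$. Otherwise $\nu_k(z)>p\tau>2k\tau$ for $k<K$. By
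\eqref{eq:xi-average}, this gives
$\mu_k^\star(z)\ge2k\tau\ge\mu_k^\star(1)$ for $k<K$. Also
$\mu_K^\star(z)=p\tau\ge\mu_K^\star(1)$. Then $1$ would be a smaller minimizer.

So for $z>1$ and $k\ge K$ we have $\nu_k\le p\tau\le2k\tau$, and
\eqref{eq:xi-average} gives $\bar\mu_k=\nu_k$. Whatever the value of $z$, it
follows that $\bar\mu_k=\mu_k^\star(z)$ for $k\le K$.

If $\bar\mu_K\ge\bar\mu_{K-1}$, let $k\mapsto\gamma+2k\beta$ be the line that
agrees with $\bar\mu_k$ at $K-1$ and $K$. By concavity it dominates the sequence,
so $\gamma\ge0$. By \eqref{eq:dense-mu}, $2\beta\ge(1-z)_+$, and therefore
$\gamma\le\nu_K-K(1-z)_+\le z/2$. The value of the line at $k=p/2$ is
$H_\star(z)$.

If $\bar\mu_K<\bar\mu_{K-1}$, then $z>1$. Take $\beta=0$ and
$\gamma=\max_{k<K}\bar\mu_k\in[0,z/2]$. Again the line dominates the sequence by
concavity.

In both cases $\gamma+p\beta\le\Gamma_\star(z)\le p\kappa_\star$. Increase $\beta$
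until $\gamma+p\beta=p\kappa_\star$.
\end{proof}

Fix $\eta>0$ with $2\eta<\min\{\epsilon,\tau z_0-\kappa_\star\}$. Let
$j=\lfloor zd^{-1}\log_2n\rfloor$, and put
\[
 D=D_j\asymp n^z,\qquad \pi=n^{-\gamma},\qquad b=n^{-\beta-2\eta},\qquad
 \delta=\pi^{1/p}b=n^{-\kappa_\star-2\eta}.
\]
For even $r=2k\ge2$, we then have
\begin{equation}\label{eq:spike-moments}
 \pi b^r\le n^{-\bar\mu_k-2r\eta},\qquad D(n/D)^r\asymp n^{2\nu_k}.
\end{equation}
A \emph{spike variable} takes each of the values $\pm b$ with probability $\pi/2$
and is zero otherwise. Fix a nonzero $\psi\in C_c^\infty((0,1)^d)$ with
$|\psi|\le1$ and $\int\psi=0$. Write $\se(y)=2(2y-1)$ for $y\in\{0,1\}$.

\begin{lemma}\label{lem:spikes}
Let $\mathcal I\subseteq\D_j$ have cardinality $\asymp D$, and let
$(\vartheta_I)_{I\in\mathcal I}$ be independent spike variables. With probability
tending to one, $|\sum_I\vartheta_I\psi_I|_s\le M/2$, and every $f$ that equals
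$\frac12+\vartheta_I\psi_I$ on each $I\in\mathcal I$ satisfies
$\dist(f,\F_t)>n^{-\kappa_\star-\epsilon}$.
\end{lemma}

\begin{proof}
Since $\gamma\le z/2$, we have $\pi D\to\infty$. So the number of nonzero
$\vartheta_I$ is $\asymp\pi D$ with probability tending to one. On this event,
Proposition~\ref{prop:poly}(iv) bounds the seminorm by
$O(D^\sigma\delta)=O(n^{-2\eta})$. Since $\psi$ is not a polynomial,
$\dist(f,V_j)\gtrsim\delta$. On the other hand, every member of $\F_t$ is within
$O(D^{-\tau})=O(n^{-\tau z_0})=o(\delta)$ of $V_j$. Hence
$\dist(f,\F_t)\gtrsim\delta\gg n^{-\kappa_\star-\epsilon}$.
\end{proof}

\subsection{Priors with a fixed design}

We first treat the case in which $\star=\kn$ or $z\le1$. Fix
$g=g_*\in\G_\star$. The blocks are the cubes of $\D_j$, and
$f=\frac12+\sum_I\vartheta_I\psi_I$ with independent, identically distributed
coefficients. Thus $u_I=\vartheta_I\psi_I\se$. Put
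\[
 b_1=n^{-\tau z-\eta},\qquad b_2=n^{-(1-z)_+/2-\eta},\qquad
 \pi_1=1,\qquad \pi_2=(b_1/b_2)^p.
\]
We have $b_1\le b_2$ because $z\ge z_0$, and also $b\le b_2$. Fix an integer $m_*$
with $2\eta m_*>z$.

Let $r=2k\le m_*$. Then $\bar\mu_k$ equals $\nu_k$, or $2k\tau z$, or (only if
$z\le1$) $p\tau z+(k-p/2)(1-z)$. By \eqref{eq:spike-moments}, we can accordingly
assign $r$ to one of three cases:
\[
 \text{(0)}\ \ \pi b^r=o(n^{-\nu_k}),\qquad
 \text{(1)}\ \ \pi b^r=o(\pi_1b_1^r),\qquad
 \text{(2)}\ \ \pi b^r=o(\pi_2b_2^r).
\]
For $i=1,2$, Lemma~\ref{lem:tree} with $L=0$ provides random variables
$Z_i^0,Z_i^1\in[-1,1]$ such that, for $1\le r\le m_*$,
\[
 \Ep(Z_i^0)^r-\Ep(Z_i^1)^r=
 \begin{cases}2\pi b^r/(\pi_ib_i^r),&r\text{ is even and in case }(i),\\
 0,&\text{otherwise.}\end{cases}
\]
For $\iota=0,1$, let $\mathsf N^\iota$ be the law that produces
$b_iZ_i^\iota$ with probability $\pi_i/2$, for $i=1,2$, and zero otherwise. Under
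$\mathsf P_0$, a coefficient is zero or is drawn from $\mathsf N^0$, with
probability $1/2$ each. Under $\mathsf P_1$, it is a spike variable or is drawn
from $\mathsf N^1$, with probability $1/2$ each.

The moments of the coefficients agree up to order $m_*$, except in case (0), where
they differ by $\pi b^r/2$. Since $\norm{\psi_I\se}_{L^2(P_*)}^2\lesssim1/D$ and
$nb_2^2/D\lesssim n^{-2\eta}$, the sum \eqref{eq:chaos} is at most a constant times
\[
 \sum_{r\text{ in case (0)}}D(n/D)^r(\pi b^r)^2+Dn^{-2\eta m_*}=o(1).
\]
So Lemma~\ref{lem:poisson} applies.

All coefficients are $o(1)$, so $0\le f\le1$. The $p$th absolute moment of
$\mathsf N^\iota$ is at most $b_1^p$. By Proposition~\ref{prop:poly}(iv) and
Markov's inequality, the coefficients drawn from $\mathsf N^\iota$ contribute
$O_P(D^\tau b_1)=o_P(1)$ to $|f|_t$, and hence to $|f|_s$. Lemma~\ref{lem:spikes},
applied conditionally on the set of cubes that receive spike variables, completes
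the proof in this case.

\subsection{Priors with a random design}

We now assume that $\star=\un$ and $z>1$, and take $g_*\equiv1$.

\smallskip
\emph{Step 1: a family of smooth regression functions.}
Choose an integer $L\ge1$ so large that $h=(z-1)/(L+1)$ satisfies
$3\tau h\le\eta$. For $0\le l\le L$, cubes of \emph{depth} $l$ will be dyadic
cubes of level $\lfloor\{1+(l+1)h\}d^{-1}\log_2n\rfloor$. Their volume is
$\asymp n^{-1-(l+1)h}$. The blocks are all the cubes of depth $0$.

Each block is the root of a tree. The children of a vertex $Q$ of depth $l<L$ are
the cubes of depth $l+1$ inside the concentric cube with half the side of $Q$. The
leaves belong to $\D_j$, and there are $2^{-dL}D$ of them in total. For a leaf
$I$, let $I(l)$ be its ancestor of depth $l$, with $I(l)=I$ for $l\ge L$. Fix
$\chi\in C_c^\infty((0,1)^d)$ with $0\le\chi\le1$ and $\chi=1$ on $[1/4,3/4]^d$.
Then $\chi_Q=1$ on all descendants of $Q$.

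Attach a variable $a_Q$ to each vertex and a second variable $\omega_I$ to each
leaf, with
\begin{equation}\label{eq:ranges}
 |a_Q|\le c_0|Q|^\tau,\qquad |\omega_I|\le c_0.
\end{equation}
Set
\begin{equation}\label{eq:family}
 g=1+\sum_{I\text{ leaf}}\omega_I\psi_I,\qquad
 f=\frac12+\sum_{Q\text{ internal}}a_Q\chi_Q
 +\sum_{I\text{ leaf}}a_I\frac{\omega_I\psi_I}{1+\omega_I\psi_I}.
\end{equation}
Proposition~\ref{prop:poly}(iv), applied at each depth, gives
$|f|_t\lesssim(L+1)c_0$ for $c_0\le1/2$. Fix $c_0$ so small that $|f|_t\le M/2$,
$0\le f\le1$ and $g\in\G(c,C)$ for all values of the variables. Since
$1+u=g\{1+(f-\frac12)\se\}$, we have
\begin{equation}\label{eq:u}
 u=\sum_{Q\text{ internal}}a_Q\chi_Q\se
 +\sum_{I\text{ leaf}}\omega_I\psi_I(1+\bar a_I\se),
 \qquad \bar a_I=\sum_{l=0}^La_{I(l)}.
\end{equation}
This is a polynomial of degree two in the variables.

\smallskip
\emph{Step 2: the sparse-grid operator.}
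For commuting symbols $\mathbf y=(y_0,y_1,\dots)$ and integers $r,N\ge0$, let
$\mathcal C_{r,N}(\mathbf y)$ be the coefficient of $\zeta^N$ in
\[
 (1-\zeta)^{r-1}\Bigl(\sum_{l\ge0}y_l\zeta^l\Bigr)^r.
\]
This is the polynomial in \eqref{eq:intro-smolyak}. We have
$\mathcal C_{0,N}=1$. For $r\ge1$, each monomial $y_{l_1}\cdots y_{l_r}$ of
$\mathcal C_{r,N}$ satisfies
\begin{equation}\label{eq:slab}
 N-r<l_1+\dots+l_r\le N.
\end{equation}
Adding a symbol $\theta$ to every $y_l$ adds $\theta/(1-\zeta)$ to the series. By
the binomial theorem,
\begin{equation}\label{eq:shift}
 \mathcal C_{r,N}(y_0+\theta,y_1+\theta,\dots)
 =\theta^r+\sum_{q=1}^r\binom rq\theta^{r-q}\,\mathcal C_{q,N}(\mathbf y).
\end{equation}

Let $\mathcal R=\{2k:k\ge1,\ \bar\mu_k<\nu_k\}$. These are the orders that we
imitate. By Lemma~\ref{lem:line} they are less than $2K$. For
$r=2k\in\mathcal R$, put
\[
 N_r=r+\lceil2(\nu_k-\bar\mu_k)/h\rceil.
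\]
For a leaf $I$, write $\partial_{I,l}=\partial/\partial a_{I(l)}$ and define
\begin{equation}\label{eq:operator}
 \mathcal A_I=\sum_{r\in\mathcal R}\pi b^r\,
 \frac1{r!}\frac{\partial^r}{\partial\omega_I^r}\,
 \frac1{r!}\,\mathcal C_{r,N_r}(\partial_{I,0},\partial_{I,1},\dots).
\end{equation}

Rescale the variables so that the ranges \eqref{eq:ranges} become $[-1,1]$. We
claim that every coefficient of $\mathcal A_I$ in the rescaled variables is
$O(n^{-\eta})$. Rescaling multiplies $\partial_{I,l}$ by
$O(n^{\tau\min\{1+(l+1)h,\,z\}})$. By \eqref{eq:slab}, a monomial of
$\mathcal C_{r,N_r}$ is therefore multiplied by $O(n^{\varsigma})$, where
\[
 \varsigma=\min\{r\tau z,\ r\tau+\tau h(N_r+r)\}
 \le\min\{2k\tau z,\ 2k\tau+2\tau(\nu_k-\bar\mu_k)\}+\tau h(2r+1).
\]
Since $r\in\mathcal R$, either $\bar\mu_k=2k\tau z$ or $\bar\mu_k=\xi_k$. In the
second case, $2k\tau+2\tau(\nu_k-\bar\mu_k)=\bar\mu_k$ by \eqref{eq:nu}. In both
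cases $\varsigma\le\bar\mu_k+r\eta$, and the claim follows from
\eqref{eq:spike-moments}.

\smallskip
\emph{Step 3: the priors.}
Fix an integer $m_*$ with $hm_*>z$. For a polynomial $F$ in the variables of one
block, define
\[
 \mathcal L(F)=\Bigl[\prod_I(1+\mathcal A_I)F\Bigr](0),
\]
where the product runs over the leaves of the block.

Let $\mathfrak m$ be a nonconstant monomial of degree at most $2m_*$ in the
rescaled variables. When the product is expanded, the only term that can
contribute to $\mathcal L(\mathfrak m)$ is the product of the $\mathcal A_I$ over
those $I$ for which $\omega_I$ divides $\mathfrak m$. If there is no such $I$,
then $\mathcal L(\mathfrak m)=0$. Otherwise $\mathcal L(\mathfrak m)=O(n^{-\eta})$
by Step~2. The operator $\mathcal A_I$ involves only $I$ and its ancestors, and has
the same form for all $I$. So $\mathcal L(\mathfrak m)$ depends only on the type of
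$\mathfrak m$.

For large $n$, Lemma~\ref{lem:tree} now gives laws $\Pi^0,\Pi^1$ on
\eqref{eq:ranges} such that
\begin{equation}\label{eq:matched}
 \Ep_{\Pi^0}F-\Ep_{\Pi^1}F=\mathcal L(F)-F(0)\qquad\text{whenever }\deg F\le2m_*.
\end{equation}
The blocks are drawn independently, each with a fair coin, as follows.
\begin{itemize}
\item Under $\mathsf P_0$, either all variables of the block are zero, or they
are drawn from $\Pi^0$. Then $(f,g)$ is given by \eqref{eq:family}.
\item Under $\mathsf P_1$, either the variables are drawn from $\Pi^1$ and
$(f,g)$ is given by \eqref{eq:family}, or the block is \emph{spiked}. On a spiked
block, $g=1$ and $f=\frac12+\sum_I\vartheta_I\psi_I$, with independent spike
variables on its leaves.
\end{itemize}
By Step~1, $f\in\F_t$ under $\mathsf P_0$. Under both priors, $0\le f\le1$ and
$g\in\G(c,C)$. With probability tending to one, the spiked blocks contain
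$\asymp D$ leaves. Step~1 and Lemma~\ref{lem:spikes} then give the required
properties of $\mathsf P_1$. It remains to verify \eqref{eq:chaos}.

\smallskip
\emph{Step 4: the clusters that expose the imitation.}
Fix a block $B$ and $1\le m\le m_*$. Write $\Ep_{\mathrm{sp}}$ for expectation on
a spiked block. By \eqref{eq:matched},
\begin{equation}\label{eq:difference}
 2\bigl(\mathsf E_1u_B^{\otimes m}-\mathsf E_0u_B^{\otimes m}\bigr)
 =\Ep_{\mathrm{sp}}u_B^{\otimes m}-\mathcal L(u_B^{\otimes m}),
\end{equation}
where in the last term $u$ is the polynomial \eqref{eq:u}. We evaluate this at $m$
observations with design points $x_1,\dots,x_m\in B$ and with values
$\se_1,\dots,\se_m$ of $\se$. Write $\Psi_i=\sum_I\psi_I(x_i)$. The first term is
\begin{equation}\label{eq:spike-kernel}
 \prod_{i=1}^m\Psi_i\se_i\ \prod_{I:\,r_I>0}\pi b^{r_I}\1\{r_I\text{ is even}\},
\end{equation}
where $r_I$ is the number of points in the leaf $I$.

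For the second term, expand the product of the $m$ copies of \eqref{eq:u}. Let $E$
be the set of indices at which the second sum in \eqref{eq:u} is chosen, and let
$E_I=\{i\in E:x_i\in I\}$. Define affine functions of the variables $a$ by
\[
 F_i=1+\bar a_I\se_i\quad(i\in E_I),\qquad
 F_i=\se_i\sum_{Q\text{ internal}}a_Q\chi_Q(x_i)\quad(i\notin E).
\]
The contribution of $E$ vanishes unless every $x_i$ with $i\in E$ lies in a leaf
and every nonempty $E_I$ has size $\tilde r_I\in\mathcal R$. In that case,
carrying out the derivatives in $\omega$ shows that it equals
\begin{equation}\label{eq:E-term}
 \prod_{i\in E}\Psi_i\cdot
 \Bigl[\prod_{I:\,E_I\ne\varnothing}\frac{\pi b^{\tilde r_I}}{\tilde r_I!}\,
 \mathcal C_{\tilde r_I,N_{\tilde r_I}}(\partial_{I,0},\partial_{I,1},\dots)
 \ \prod_{i=1}^mF_i\Bigr](0).
\end{equation}

By the Leibniz rule, $\partial_{I,l}=\sum_i\partial_{I,l}^{(i)}$, where
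$\partial^{(i)}$ acts on the $i$th factor only. These operators commute. For
$i\in E_I$, the factor $F_i$ depends only on $\bar a_I$, so the action of
$\partial_{I,l}^{(i)}$ does not depend on $l$. We may therefore write
\[
 \partial_{I,l}=\theta_I+y_{I,l},\qquad
 \theta_I=\sum_{i\in E_I}\partial_{I,0}^{(i)},\qquad
 y_{I,l}=\sum_{i\notin E_I}\partial_{I,l}^{(i)},
\]
and apply \eqref{eq:shift} for each $I$.

Suppose first that the leading term of \eqref{eq:shift} is chosen for every $I$.
The operator $\theta_I^{\tilde r_I}/\tilde r_I!$ replaces $\prod_{i\in E_I}F_i$ by
$\prod_{i\in E_I}\se_i$. The factors with $i\notin E$ are not differentiated, and
they vanish at $0$. So only $E=\{1,\dots,m\}$ contributes, and it gives
\eqref{eq:spike-kernel} with ``$r_I$ is even'' replaced by
``$r_I\in\mathcal R$''.

Every other term contains, for some $I$ with $r=\tilde r_I\in\mathcal R$, a product
$y_{I,l_1}\cdots y_{I,l_q}$ with $1\le q\le r$. By \eqref{eq:slab},
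$l_1+\dots+l_q>N_r-r$. An affine factor survives only one differentiation.
Moreover, for $i\notin E_I$, we have $\partial_{I,l}F_i=0$ unless $l<L$ and
$x_i\in I(l)$. So the term vanishes unless there are $q$ distinct indices outside
$E_I$ whose points lie in $I(l_1),\dots,I(l_q)$, respectively. Its size is
$O(\pi b^r)$, because the $F_i$ have bounded coefficients in the original
variables and the other weights $\pi b^{\tilde r_{I'}}$ are at most one.

For even $r\notin\mathcal R$, let $\Omega_r\subseteq B^m$ be the set of
configurations with at least $r$ points in one leaf. For $r\in\mathcal R$, let
$\Omega_r$ be the set of configurations with $r$ points in a leaf $I$ and $q\le r$
further points in $I(l_1),\dots,I(l_q)$, respectively, where each $l_i<L$ and
$\sum_il_i>N_r-r$. The number of terms in the expansions above is bounded
independently of $n$. We have thus proved the pointwise bound
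\begin{equation}\label{eq:pointwise}
 \bigl|\mathsf E_1u_B^{\otimes m}-\mathsf E_0u_B^{\otimes m}\bigr|
 \lesssim\sum_{2\le r\le m,\ r\text{ even}}\pi b^r\,\1_{\Omega_r}.
\end{equation}

\smallskip
\emph{Step 5: counting.}
We bound $n^m\sum_B|\Omega_r|$ for $r=2k$. Summing over the leaf and integrating
its $r$ points gives $O(D(n/D)^r)=O(n^{2\nu_k})$. A further point in $I(l)$
contributes $n|I(l)|\lesssim n^{-lh}$. Each remaining point contributes
$n|B|\lesssim1$.

If $r\notin\mathcal R$, then $\nu_k=\bar\mu_k$. If $r\in\mathcal R$, then
$h(N_r-r)\ge2(\nu_k-\bar\mu_k)$. In either case
\[
 n^m\sum_B|\Omega_r|\lesssim n^{2\bar\mu_k}.
\]
By \eqref{eq:pointwise} and \eqref{eq:spike-moments}, the terms of
\eqref{eq:chaos} with $m\le m_*$ sum to $O(n^{-8\eta})$.

Finally, $u$ is uniformly bounded and $n|B|\lesssim n^{-h}$. So the $m$th term for
one block is at most $4(C_2n^{-h})^m$, with $C_2$ independent of $m$ and $n$. There
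are at most $n^z$ blocks. Hence the terms with $m>m_*$ sum to
$O(n^{z-hm_*})=o(1)$. Lemma~\ref{lem:poisson} completes the proof of
Proposition~\ref{prop:priors}.\qed

\section{Evaluation of the exponents}\label{sec:exponents}

\subsection{When the design matters}

\begin{proof}[Proof of Corollary~\ref{cor:dichotomy}]
(i) The two sets of definitions can differ only when $z>1$ and $1\le k<K$. If
$p\le2$, there is no such $k$. If $t\ge d/4$, then $\nu_k\le1/2\le2k\tau$, so
$\xi_k\ge\nu_k$ by \eqref{eq:xi-average}. If $s\ge d/(2p)$, the maximum in
\eqref{eq:kappa} equals $\sigma z$ for all $z\ge1$ under both designs.

(ii) Put $\varrho=2p\sigma/(1+2p\sigma)$ and $z_*=2(1-\varrho)$, so that
$\nu_1(z_*)=p\sigma z_*=\varrho$. Suppose that $\tau$ is sufficiently small and
\[
 2\tau<\varrho<(2+\lambda^2/2)\tau.
\]
These conditions define a nonempty open set, on which $s<t<1$.

Since $z_*$ is close to $2$, we have $\nu_k(z_*)<0$ for $k\ge2$. By
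\eqref{eq:xi-average}, $\xi_1(z_*)$ lies strictly between $2\tau$ and $\varrho$.
Hence $\Gamma_\un(z_*)<\varrho$. Taking $z$ slightly below $z_*$ in
\eqref{eq:kappa} gives $\kappa_\un<\varrho/p$.

To prove $\kappa_\kn\ge\varrho/p$, it suffices to check that
$\Gamma_\kn\ge\varrho$ on $[z_0,z_*]$. If $\varrho/(2\tau)\le z\le z_*$, then
$\mu_1^\kn(z)\ge\varrho$. If $z<\varrho/(2\tau)$, then $z<5/4$, so
$\nu_1,\nu_2\ge1/8$. For $p>4$ this gives
$\Gamma_\kn\ge\mu_2^\kn\ge4\tau z_0$. For $2<p\le4$ it gives
\[
 \Gamma_\kn\ge H_\kn\ge\{2(1-\lambda)+p\lambda\}\tau z_0=(2+2\lambda^2)\tau z_0.
\]
Both bounds exceed $\varrho$ for small $\tau$, because $z_0\to1$.

(iii) Here $K=2$, $\lambda=2/5$ and $1/9\le\tau\le10/53$. Put
$\varrho=p\tau z_0$ and $z_*=9\tau z_0$. By continuity, $\kappa_\star=\tau z_0$ if
and only if $\Gamma_\star\ge\varrho$ on $[z_0,z_*]$.

Let $z_1=4/(3+4\tau)>1$, so that $\nu_2(z_1)=2\tau z_1$. The function $H_\kn$ is
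concave on $[z_0,1]$ and on $[1,z_1]$. Its values at the endpoints are
\[
 H_\kn(z_0)=\varrho,\qquad
 H_\kn(1)=\min\Bigl\{\frac{58\tau}{25},\frac{1+6\tau}5\Bigr\},\qquad
 H_\kn(z_1)=2\tau z_1.
\]
The second is at least $\varrho$ because $\tau\ge3/29$ and $12\tau^2-6\tau+1>0$.
The third is at least $\varrho$ because $\tau\ge1/12$. For $z_1\le z\le z_*$, we
have $\mu_1^\kn(z)\ge\min\{2\tau z_1,\nu_1(z_*)\}$, and $\nu_1(z_*)\ge\varrho$ is
equivalent to $\tau\le10/53$. Thus $\kappa_\kn=\tau z_0$.

If $\tau>2/11$, then $z_*>6/5$. Therefore
$\xi_1(z_*)=\tau z_0(4-z_*)<\varrho$ and $\nu_2(z_*)<1/5<\varrho$. It follows that
$\Gamma_\un(z_*)<\varrho$.
\end{proof}

\subsection{Closed forms}

Part (a) below gives the adaptation range $t\le sp/(p-1)$ for $t\ge d/2$, without
any smoothness of the design. Part (b) contains the numerical example of the
introduction. Part (c) describes an obstruction that is present even for a known
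design. It rules out all adaptation when $p=1$ and $t<d/2$, and when $p=3$ and
$t<d/10$.

\begin{proposition}\label{prop:explicit}
Let $\star\in\{\kn,\un\}$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $p\ge2$ and $t\ge d/2$, or if $p=2$, then
\[
 \frac1{\kappa_\star}=\max\Bigl\{2+\frac dt,\
 \min\Bigl(2+\frac{(p-1)d}{ps},\ p+\frac d{2s}\Bigr)\Bigr\}.
\]
\item If $p=4$, then
$1/\kappa_\star=\max\{2+d/t,\ \min(2+3d/(4s),E_\star)\}$, where
\[
 E_\kn=\max\Bigl\{4+\frac d{2s},\ 2+\frac{3d}{2t}\Bigr\},\qquad
 E_\un=\max\Bigl\{E_\kn,\ 2+\frac d{4s}+\frac dt\Bigr\}.
\]
\item If $s<t<d\lambda(1-\lambda)/\{p-2\lambda(1-\lambda)\}$, then
$\kappa_\star<t/(2t+d)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let $\Gamma_0=\max\{0,\nu_1,\nu_{p/2}\}$, using \eqref{eq:nu} for real $k$. We
claim that
\[
 \min\{\Gamma_0,p\tau z_0\}\le\Gamma_\star\le\Gamma_0.
\]
This is immediate for $p=2$, so let $p>2$. The upper bound holds because $\nu_k$
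is affine in $k$. For $z\ge1$, we have $\mu_1^\star=\nu_1$, which gives the lower
bound. For $z\le1$, \eqref{eq:dense-mu} and $(K-1)(1+2\tau)\ge p/2$ give
\[
 H_\star\ge\frac p2(1-z)+\min\Bigl\{\frac z2,\frac p2(z-z_0)\Bigr\}
 =\min\{\nu_{p/2},p\tau z_0\}.
\]
This proves the claim. Thus $\kappa_\star$ is the smaller of $\tau z_0$ and the
value of $\sigma z$ at the point where $\Gamma_0(z)=p\sigma z$. Solving this
equation gives the formula.

(b) Let $E\ge2+1/\tau$ and $z_*=1/(\sigma E)$. Then $\kappa_\star\ge1/E$ if and
only if $\max\{\mu_1^\star,\mu_2^\star\}\ge4/E$ on $[z_0,z_*)$. We have
$\mu_2^\star\ge4/E$ precisely on $[z_0,z_2]$, where $z_2=\frac43(1-2/E)$. So either
$z_*\le z_2$, which means $E\ge2+3/(4\sigma)$, or we need $\mu_1^\star\ge4/E$ on
$[z_2,z_*]$. The latter amounts to $2\tau z_2\ge4/E$ and $\nu_1(z_*)\ge4/E$,
together with $\xi_1(z_*)\ge4/E$ if $\star=\un$. These inequalities say that
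$E\ge E_\star$.

(c) By \eqref{eq:dense-mu}, for $z$ slightly larger than $z_0$,
\[
 \Gamma_\star(z)=\frac p2(1-z)
 +\Bigl\{\frac p2-\lambda(1-\lambda)\Bigr\}(1+2\tau)(z-z_0).
\]
Under the hypothesis this has negative slope, so $\Gamma_\star(z)<p\tau z_0$.
Since $s<t$, we also have $\sigma z<\tau z_0$ for $z$ close enough to $z_0$.
\end{proof}

\appendix

\section{Piecewise polynomial background}\label{app:poly}

\begin{proposition}\label{prop:poly}
The following hold uniformly over $j\ge0$, $0<u<R$, $1\le q<\infty$ and
$g\in\G(c,C)$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\dist(h,V_j)\lesssim2^{-ju}|h|_u$.
\item For $v\in V_j$ and $Q\in\D_j$,
\[
 \norm v_{L^\infty(Q)}\asymp\av{|v|^q}Q^{1/q}\asymp|\av{\Phi_Qv}Q|,\qquad
 \norm{\nabla v}_{L^\infty(Q)}\lesssim2^j\norm v_{L^\infty(Q)}.
\]
\item For $Q\in\D_j$,
\[
 \norm{P_j^gh}_{L^\infty(Q)}\lesssim|\av{\Phi_Qhg}Q|\lesssim\av{|h|}Q.
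\]
Consequently $P_j^g$ is uniformly bounded on $L^q$ and on $L^\infty$, and
\eqref{eq:approx} holds.
\item Let $\phi^I\in C_c^\infty((0,1)^d)$, $I\in\D_j$, have uniformly bounded
$C^R$ norms. For real numbers $\vartheta_I$,
\[
 \Bigl|\sum_I\vartheta_I(\phi^I)_I\Bigr|_u
 \lesssim2^{ju}\Bigl(D_j^{-1}\sum_I|\vartheta_I|^p\Bigr)^{1/p}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Part (i) follows from Whitney's inequality in its piecewise form
\cite{DP}, which states that
$\dist(h,V_j)\lesssim\sup_{|v|\le2^{-j}}\norm{\Delta_v^Rh}_p$. Part (ii) follows
by rescaling from the equivalence of norms on $V_0$.

The displayed bounds in (iii) follow from \eqref{eq:projection}, since $\Phi$ is
bounded, $G_Q\succeq c\,\mathrm{Id}$ and $g\le C$. Jensen's inequality then gives
boundedness on $L^q$. Since $P_j^g$ fixes $V_j$, we get
$\norm{f-P_j^gf}_p\lesssim\dist(f,V_j)$, and (i) yields \eqref{eq:approx}.

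For (iv), let $h$ be the sum, extended by zero to $\mathbb R^d$. It is smooth, and
its summands have disjoint supports. Therefore
\[
 \norm{\Delta_v^Rh}_p\lesssim\min\{\norm h_p,\ |v|^R\norm{\nabla^Rh}_p\}
 \lesssim\min\{1,(2^j|v|)^R\}\Bigl(D_j^{-1}\sum_I|\vartheta_I|^p\Bigr)^{1/p}.
\]
The last minimum is at most $(2^j|v|)^u$.
\end{proof}

\end{document}
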